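# Myopic Pricing with Single-Peaked Profits: One Test for Every Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm learns a fixed demand curve from noiseless sales data and maximizes its worst-case discounted profit. Malladi (2025) shows that myopic pricing is optimal when the set of possible demand curves is effectively downward-closed, and states a converse for sufficiently patient firms. We prove that if every possible profit function is single-peaked, this condition is necessary and sufficient at every discount factor. No smoothness is needed, and the firm may choose other instruments alongside price. The result fails if even one other demand curve is added to the single-peaked class. Without single-peakedness, the stated converse is false even for patient firms: the discount factors at which myopic pricing is optimal can form any relatively closed subset of $(0,1)$.

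## 1 Introduction

A price test costs money today and pays off, if at all, tomorrow. One would therefore expect patient firms to run tests that impatient firms forgo. Is this true of a firm that cares about its worst case?

We study this question in the model of Malladi (2025). A firm knows a set that contains its demand curve. It posts a price each period, sees its sales, and maximizes the discounted profit it can guarantee. A *myopic* strategy looks only at the guarantee for the current period. Malladi's Theorem 1 says that myopic pricing is optimal if the set is *effectively downward-closed*. Roughly, at every stage some curve that is worst at the myopic price must also make that price optimal. His theorem adds that when the condition fails, a sufficiently patient firm should not price myopically. It is silent about other firms.

Our main result removes the patience requirement when profits are single-peaked, as they are under linear, concave or log-concave demand. Myopic pricing is then optimal at every discount factor or at none, and effective downward-closure decides which. When the condition fails, the firm does better by running through a finite list of trial prices and keeping the first success. Each trial is so small that its possible loss is covered by success at any later trial. The argument uses no derivatives and works in any dimension.

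Three further results describe single-peaked environments. With one price and unique monopoly prices, myopia fails only when the worst-case curves split into a group that favors a higher price and a group that favors a lower one. With $n$ instruments, smooth profits and an interior myopic price at which only peaks are flat, the gain from experimenting is at least of order $\delta^n$ whenever it is positive. This exponent is sharp. Finally, under any sequentially optimal strategy, flow profit converges to the lowest monopoly profit among the curves that fit all of the firm's data.

Malladi does not assume single-peakedness, but some restriction is needed, because his converse is false as stated. We give a counterexample with two demand curves. We then show that the single-peaked curves are a maximal class on which our characterization holds. Outside this class, myopic pricing can be optimal on any relatively closed set of discount factors, and deciding its optimality is coNP-hard. We also prove a weaker converse that needs no restriction on peaks.

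**Outline.** Section 2 sets up the problem. Section 3 treats single-peaked profits, and Section 4 allows several peaks. Section 5 reviews earlier work. Appendix A contains the proofs.

## 2 Model

The firm chooses from a nonempty compact convex subset $P$ of a normed space, whose elements we call *prices*. Its profit function $\pi$ is fixed and belongs to a known *state space* $\Omega$. This is a nonempty set of continuous functions $P\to\mathbb R$ that is compact in the supremum norm, and hence uniformly bounded and equicontinuous. In period $t=1,2,\dots$, the firm sets $p_t$, and it earns and observes $\pi(p_t)$.

In the *one-price case*, $P=[0,\bar p]$ and $\pi(p)=p\,d(p)$. The *demand curve* $d$ is continuous, nonincreasing, and strictly decreasing while positive, with $d(0)>0=d(\bar p)$. The general formulation also covers a firm that sets advertising or quality together with the price of its product.

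For a nonempty compact $S\subseteq\Omega$, let

$$v(S)=\max_{p\in P}\min_{\pi\in S}\pi(p),\qquad m(S)=\min_{\pi\in S}\max_{p\in P}\pi(p).$$

These are the best one-period guarantee and the lowest monopoly profit. Both weakly increase as $S$ shrinks. We assume throughout that $v(\Omega)>0$.

A history $h_t$ lists the first $t$ prices and the profits they earn in some state. Let $\Omega_{h}$ be the compact set of states consistent with $h$. A strategy $\sigma$ assigns a price to each history. A history is *reachable* under $\sigma$ if $\sigma$ generates it in some state. Along an infinite path, write $\Omega_\infty=\bigcap_t\Omega_{h_t}$.

Given $\delta\in(0,1)$, the *guarantee* of $\sigma$ at $h_t$ is

$$G_\delta(\sigma,h_t)=\inf_{\pi\in\Omega_{h_t}}\,(1-\delta)\sum_{k\ge0}\delta^k\,\pi(p_{t+k+1}),$$

where the prices are those that $\sigma$ sets after $h_t$ in state $\pi$. Let $V_\delta(S)$ be the supremum of the guarantees available to a firm that knows only that $\pi\in S$. Strategy $\sigma$ is *optimal at $h$* if $G_\delta(\sigma,h)=V_\delta(\Omega_h)$. It is *sequentially optimal* if it is optimal at each of its reachable histories.

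A price is *myopic* at $h$ if it attains the maximum in $v(\Omega_h)$. A strategy is myopic if it always sets such a price. A history is *tight* if $v(\Omega_h)=m(\Omega_h)$. The state space is *effectively downward-closed* along a myopic strategy if all histories reachable under that strategy are tight.

**Assumption 1.** *Every $\pi\in\Omega$ is single-peaked: if $c>0$, $\pi(x)\ge c$ and $\pi(y)>c$, then $\pi((1-\lambda)x+\lambda y)>c$ for all $\lambda\in(0,1]$.*

### 2.1 Discussion

#### 2.1.1 Effective downward-closure

Let $p^*$ be myopic at $h$. Then $h$ is tight exactly when some consistent $\pi$ peaks at $p^*$ and earns $v(\Omega_h)$ there. Such a $\pi$ gives $m(\Omega_h)\le v(\Omega_h)$. Conversely, if $h$ is tight and $\pi$ attains $m(\Omega_h)$, then $v(\Omega_h)\le\pi(p^*)\le\max\pi=v(\Omega_h)$.

Malladi's printed definition mentions only the peak. His proof also uses the second requirement, through his inequality (5), so we include it. The example in Section 4.1 contradicts his converse under either reading.

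#### 2.1.2 Single-peaked profits

Assumption 1 holds if each $\pi$ is positive on a convex set and is concave, log-concave or strictly quasiconcave there. It allows kinks, a flat top, and zero profit above a choke price. It restricts each curve separately, so $\Omega$ need not be convex, connected or finite-dimensional.

#### 2.1.3 Compactness and observations

Malladi requires the set of demand curves to be closed, and the curves and their inverses to be uniformly equicontinuous. He does not bound market size, so his state spaces need not be compact. Appendix A shows that Theorem 1 extends to them under Assumption 1.

In the one-price case, observing profit is the same as observing sales, except at a price of zero. Revealing $d(0)$ at that price affects neither Theorem 1 nor the constructions in Section 4.

## 3 When myopic pricing is optimal

Assumption 1 is in force throughout this section. Section 3.1 states the characterization. Sections 3.2 and 3.3 describe how myopia fails and what the failure costs. Section 3.4 turns to the long run, and Section 3.5 explains the arguments.

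### 3.1 The characterization

**Theorem 1.** *Suppose Assumption 1 holds, and let $\sigma$ be any myopic strategy. For every $\delta\in(0,1)$ and every history $h$, $\sigma$ is optimal at $h$ if and only if $h$ is tight. Consequently, the following are equivalent:*

1. *$\sigma$ is sequentially optimal for some $\delta\in(0,1)$.*
2. *$\sigma$ is sequentially optimal for all $\delta\in(0,1)$.*
3. *$\Omega$ is effectively downward-closed along $\sigma$.*

The sufficiency of tightness is Malladi's. Its necessity at every discount factor is new. Patience affects how much a firm gains by departing from myopic pricing, but not whether it gains.

### 3.2 How myopia fails

Malladi illustrates the failure of myopia with two demand curves that cross at the myopic price, one calling for a higher price and the other for a lower one. With one price and unique monopoly prices, every failure has this form.

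**Proposition 1.** *Suppose Assumption 1 holds, $P$ is an interval, and each $\pi\in\Omega$ has a unique maximizer. Let $p^*$ be myopic at $h$, and let $A=\{\pi\in\Omega_h:\pi(p^*)=v(\Omega_h)\}$. Then $h$ is not tight if and only if $A$ splits into two nonempty closed sets, one with all maximizers strictly below $p^*$ and the other with all maximizers strictly above $p^*$.*

*In particular, if every $\Omega_h$ is connected, then every myopic strategy is sequentially optimal at every $\delta$.*

The last condition holds, for example, when $\Omega$ is convex.

### 3.3 The gain from experimenting

Lemma 2 below shows that a myopic strategy guarantees exactly $v(\Omega_h)$. The next result bounds how much more is available.

**Proposition 2.** *Let $P\subset\mathbb R^n$, and let $p^*$ be a myopic price at a history $h$ that is not tight. Suppose that, on some closed ball $B\subseteq P$ of positive radius centered at $p^*$, the functions in $\Omega_h$ form a compact subset of $C^1(B)$. Suppose also that each has zero gradient at $p^*$ only if $p^*$ maximizes it. Then there is a $\kappa>0$ such that*

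$$V_\delta(\Omega_h)-v(\Omega_h)\ge\kappa\,\delta^n\qquad\text{for all }\delta\in(0,1).$$

*For every $n$, there is a state space of concave quadratic functions that satisfies these hypotheses at the empty history and has $V_\delta(\Omega)-v(\Omega)=\delta^n$. In that space, no strategy attains $V_\delta(\Omega)$.*

### 3.4 Long-run profit

Because optimal strategies may not exist, we use a weaker notion. Call $\sigma$ *asymptotically optimal* if $V_\delta(\Omega_{h_t})-G_\delta(\sigma,h_t)\to0$ along every path it generates. Every sequentially optimal strategy has this property.

**Proposition 3.** *Suppose Assumption 1 holds, and fix any $\delta\in(0,1)$. Asymptotically optimal strategies exist. Along every path generated by such a strategy, flow profit converges to $m(\Omega_\infty)$.*

*In the one-price case, suppose further that each $\pi\in\Omega$ is differentiable where it is positive, with zero derivative there only at its maximizers. Then on each such path, either the firm uses only finitely many prices or its flow profit converges to the true monopoly profit.*

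Even a very impatient firm thus ends up earning the full monopoly profit of some curve that it cannot rule out.

### 3.5 Explanations and remarks

Theorem 1 rests on three lemmas.

#### 3.5.1 Tightness is sufficient

**Lemma 1** (Malladi, 2025). *For any state space, myopic $\sigma$, history $h$ and $\delta$,*

$$v(\Omega_h)\le G_\delta(\sigma,h)\le V_\delta(\Omega_h)\le m(\Omega_h).$$

At a tight history, all four numbers coincide.

#### 3.5.2 Bad news does not help a myopic firm

**Lemma 2.** *Suppose Assumption 1 holds. If $p^*$ is myopic at $h$ and $A=\{\pi\in\Omega_h:\pi(p^*)=v(\Omega_h)\}$, then $v(A)=v(\Omega_h)$. Hence $G_\delta(\sigma,h)=v(\Omega_h)$ for every myopic $\sigma$ and every $\delta$.*

Suppose that the worst outcome at $p^*$ revealed a price that was sure to do better. With single-peaked profits, a small step toward that price would have raised the guarantee before the outcome was seen. So $p^*$ would not have been myopic.

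#### 3.5.3 Escalating trials

A *trial strategy* consists of a finite list of prices, each with a profit target. The firm goes down the list and stays forever at the first price that meets its target. If none does, it stays at the last.

**Lemma 3.** *Suppose Assumption 1 holds. Let $S\subseteq\Omega$ be nonempty and compact, let $0<c<m(S)$, and suppose some $p^*$ satisfies $\pi(p^*)\ge c$ for all $\pi\in S$. For every $\delta\in(0,1)$, there are a $\gamma>0$ and a trial strategy that pays at least $c+\gamma$ in every state within distance $\gamma$ of $S$.*

With one price, the firm can try a raise and then a cut. It designs the cut first, which secures some gain in the states that favor a lower price. It then makes the raise so small that the largest possible loss is below the discounted value of that gain. If the raise succeeds, the firm keeps it. The resulting gain is tiny, but there is no earlier loss to recover.

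In general, compactness supplies finitely many directions, one of which improves profit in each state. The step sizes are again chosen from last to first. The firm never extrapolates from a small step to a large one, so kinks do not matter.

#### 3.5.4 Remark: randomization

No randomized strategy guarantees an expected payoff above $m(\Omega_h)$, and trial strategies are deterministic. Theorem 1 therefore also holds when $\sigma$ is compared with randomized strategies.

## 4 Profits with several peaks

We now drop Assumption 1. Let $M(S)$ be the largest profit attained by any function in $S$. Whatever the first price, some state pays at most $v(S)$ in the first period. Therefore

$$V_\delta(S)\le\min\{m(S),\ (1-\delta)v(S)+\delta M(S)\}.\tag{1}$$

Our examples are easiest to describe with finitely many actions. A *table* is a nonempty compact set $T\subset(0,\infty)^k$. In the table's problem, the state is a vector $r\in T$, and choosing *arm* $a$ yields and reveals the *score* $r_a$.

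**Lemma 4.** *For every table $T$, there are an $\eta>0$, prices $x_1,\dots,x_k$, and a compact family of demand curves $(d_r)_{r\in T}$ with the following properties. Each $d_r$ has slopes in $[-9/8,-1/8]$ while positive and earns $1+\eta r_a$ at $x_a$. For every nonempty compact subset of $T$, the myopic prices are exactly the $x_a$ of the myopic arms. The values $v$, $m$ and $V_\delta$ are those of the table's problem, transformed by $s\mapsto1+\eta s$.*

These families are state spaces in Malladi's sense.

### 4.1 Myopic pricing can be optimal without tightness

Consider the following table.

| | arm 1 | arm 2 | arm 3 |
|---|---|---|---|
| first state | 2 | 4 | 1 |
| second state | 3 | 1 | 4 |

Arm 1 is the unique myopic choice, and neither state peaks there. We have $v=2$ and $m=M=4$, so the space is not effectively downward-closed.

However, arm 1 reveals the state. A myopic firm therefore guarantees $2(1-\delta)+4\delta$, which is optimal by (1). All later histories are tight. So myopic pricing is sequentially optimal at every $\delta$, contrary to the converse in Malladi's Theorem 1.

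His proof shows that a patient firm can guarantee more than $v$. In this example, the myopic strategy does so too.

### 4.2 Single-peakedness cannot be relaxed

Every demand curve excluded by Assumption 1 gives rise to such an example.

**Theorem 2.** *In the one-price case, let $d$ be any demand curve whose profit is not single-peaked. There is a state space, consisting of $d$ and at most two demand curves with single-peaked profits, in which the empty history is not tight but some myopic strategy is sequentially optimal at every $\delta$.*

### 4.3 The role of patience

Malladi's argument yields a valid converse when it is applied to what a myopic firm knows in the limit.

**Proposition 4.** *Let $\Omega$ be any state space and $\sigma$ any myopic strategy. If $v(\Omega_\infty)<m(\Omega_\infty)$ along some path generated by $\sigma$, then $\sigma$ is not sequentially optimal for any $\delta$ sufficiently close to $1$.*

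This leaves the spaces that are tight in the limit but not at every history. For these, closedness is the only restriction on the set of discount factors at which myopia is optimal.

**Theorem 3.** *For any state space and myopic strategy, the set of $\delta$ at which that strategy is sequentially optimal is relatively closed in $(0,1)$.*

*Conversely, let $C\subseteq(0,1)$ be relatively closed. There is a compact family of demand curves, with slopes in $[-9/8,-1/8]$ while positive, for which every myopic strategy is sequentially optimal exactly when $\delta\in C$. This family is not effectively downward-closed, and myopic pricing earns the true monopoly profit from period five onward.*

For example, myopia may be optimal only for firms with $\delta\ge 0.9$, or only on a Cantor set of discount factors. Fixing $\delta$ does not produce an efficient general test either, unless $\mathrm{P}=\mathrm{NP}$.

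**Proposition 5.** *Fix a rational $\delta\in(0,1)$. Given a finite table of rational scores, it is coNP-hard to decide whether the associated pricing problem has a sequentially optimal myopic strategy.*

## 5 Related literature

The closest paper is Malladi (2025). The model, the notion of sequential optimality, effective downward-closure and the argument for Lemma 1 are taken from it. The proof of Proposition 4 adapts its grid search. We add necessity at every discount factor under Assumption 1, and we show what happens without that assumption. We do not solve for an optimal strategy in general when myopia fails.

One literature studies Bayesian firms. Rothschild (1974) and McLennan (1984) show that such firms may never learn their best price. Aghion, Bolton, Harris and Jullien (1991) show that, without noise, an agent with smooth and quasiconcave payoffs eventually attains the true maximum. The insight that local experiments are nearly free is theirs, and Proposition 3 is a maxmin counterpart of their result. Their agent learns a slope and gains in expectation. Lemma 3 produces a gain in every state at once, and it does so without slopes.

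A second literature studies pricing and bandits without a prior. Bahamou, Besbes and Mouchtaki (2024) measure the worst-case value of local demand information for a single later pricing decision. Slivkins, Xu and Zuo (2025) characterize when a greedy algorithm has sublinear regret in finite structured bandits. Their "decoys" resemble the curves that make a history tight, but their criterion is asymptotic regret rather than exact discounted optimality.

Several of our tools are classical. The first part of Lemma 2 is a version of the principle that only active constraints matter in convex optimization. Proposition 1 is related to minimax theorems for quasiconcave payoffs (Sion, 1958) and to their connectedness versions. The $n+1$ directions in Proposition 2 form a positive spanning set, as in direct search (Kolda, Lewis and Torczon, 2003). Proposition 5 reduces from set cover (Karp, 1972), in the spirit of hardness results for decision trees (Hyafil and Rivest, 1976).

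## A Proofs

**Proof of Lemma 1.** At any history $h'$ that extends $h$, a myopic price earns at least $v(\Omega_{h'})\ge v(\Omega_h)$. This gives the first inequality. The second holds by definition. For the third, no strategy ever earns more than $m(\Omega_h)$ in a state that attains $m(\Omega_h)$. $\square$

**Proof of Lemma 2.** Write $v=v(\Omega_h)>0$. The set $A$ is nonempty and compact, and $v(A)\ge v$. Suppose that some $y$ has $\pi(y)>v$ for all $\pi\in A$. Let $x_\lambda=(1-\lambda)p^*+\lambda y$, and let

$$F=\{\pi\in\Omega_h:\pi(y)\le v\}.$$

The set $F$ is compact and disjoint from $A$. If it is nonempty, then $\min_{\pi\in F}\pi(p^*)>v$. By equicontinuity, there is a $\lambda\in(0,1]$ such that $\pi(x_\lambda)>v$ for all $\pi\in F$.

If $\pi\in\Omega_h\setminus F$, then $\pi(p^*)\ge v$ and $\pi(y)>v$, so $\pi(x_\lambda)>v$ by Assumption 1. Compactness now gives $\min_{\pi\in\Omega_h}\pi(x_\lambda)>v$, which contradicts the definition of $v$. Hence $v(A)=v$.

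Next, run a myopic $\sigma$ from $h$, and report a profit of $v$ in every period. By induction using the first part, each resulting consistent set is nonempty and has one-period guarantee $v$. These sets are compact and nested, so some state lies in all of them. In that state, $\sigma$ earns $v$ forever. Together with Lemma 1, this gives $G_\delta(\sigma,h)=v$. $\square$

**Proof of Lemma 3.** Fix $b\in(c,m(S))$. The sets $\{\pi\in S:\pi(y)>b\}$, for $y\in P$, are relatively open and cover $S$. So there are $y_1,\dots,y_N$ such that the compact sets

$$S_i=\{\pi\in S:\pi(y_i)\ge b\}$$

are nonempty and cover $S$.

*Step 1: choosing the trials.* We define prices $x_i$ and numbers $a_i>0$ in the order $i=N,N-1,\dots,1$. Given $a_j$ for all $j>i$, let $x_i=(1-\lambda_i)p^*+\lambda_i y_i$, where $\lambda_i\in(0,1]$ is small enough that

$$\pi(x_i)\ge c-\tfrac18\,\delta^{j-1}a_j\qquad\text{for all }\pi\in S\text{ and all }j>i.\tag{2}$$

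Every sufficiently small $\lambda_i$ works, because $S$ is equicontinuous and $\pi(p^*)\ge c$ on $S$. By Assumption 1, $\pi(x_i)>c$ for all $\pi\in S_i$. Since $S_i$ is compact,

$$a_i\equiv\min\Big\{1,\ \min_{\pi\in S_i}\pi(x_i)-c\Big\}>0.$$

The strategy tries $x_1,\dots,x_N$ in that order, with target $c+a_i/2$ at $x_i$. Let $\gamma=\frac18\min_j\delta^{j-1}a_j$.

*Step 2: bounding the payoff.* Let $\pi'$ be within $\gamma$ of some $\pi\in S$, and choose $k$ with $\pi\in S_k$. Then $\pi'(x_k)\ge c+a_k-\gamma\ge c+a_k/2$, so some trial meets its target in state $\pi'$. Let $j$ be the first one that does.

By (2), each earlier trial earns at least

$$c-\tfrac18\delta^{j-1}a_j-\gamma\ \ge\ c-\tfrac14\delta^{j-1}a_j.$$

Those periods have total weight less than one. The remaining periods have total weight $\delta^{j-1}$, and each earns at least $c+a_j/2$. The payoff is therefore at least

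$$c-\tfrac14\delta^{j-1}a_j+\tfrac12\delta^{j-1}a_j\ \ge\ c+\gamma.\qquad\square$$

**Proof of Theorem 1.** If $h$ is tight, then $\sigma$ is optimal at $h$ by Lemma 1. Otherwise, apply Lemma 3 with $S=\Omega_h$, $c=v(\Omega_h)$ and $p^*=\sigma(h)$. Combined with Lemma 2, it gives

$$V_\delta(\Omega_h)>v(\Omega_h)=G_\delta(\sigma,h).$$

The equivalence of the three statements follows because the reachable histories do not depend on $\delta$. $\square$

**Extension to unbounded market size.** Let $\Omega$ be a state space in Malladi's sense, as described in Section 2.1.3, with single-peaked profits and $v(\Omega)>0$. Let $\Omega^K$ consist of the curves with $d(0)\le K$. Equicontinuity of the inverses bounds their choke prices, so $\Omega^K$ is compact by the Arzelà–Ascoli theorem. Equicontinuity of the curves implies that one observation confines the state to some $\Omega^K$. Hence only the empty history needs attention.

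Fix $\pi_0\in\Omega$. Take a compact interval $I\subset(0,\infty)$ such that $\pi_0<v(\Omega)$ outside the interior of $I$. By equicontinuity, for large $K$ we have $\pi_0\in\Omega^K$, and every curve outside $\Omega^K$ earns more than $1+\max\pi_0$ throughout $I$. Then $\Omega$ and $\Omega^K$ have the same $v$, the same $m$, the same myopic prices and the same sets $A$. All myopic prices lie in the interior of $I$. Lemmas 1 and 2 therefore carry over.

If $v<m$, apply Lemma 3 to $\Omega^K$, taking $\lambda_1$ small enough that $x_1\in I$. Since $a_1\le1$, every curve outside $\Omega^K$ meets the first target and pays more than $v+1$. So $V_\delta(\Omega)>v(\Omega)$. $\square$

**Proof of Proposition 1.** Let $\phi(\pi)$ be the maximizer of $\pi$. It is continuous by Berge's theorem. If $h$ is tight, then $\phi(\pi)=p^*$ for some $\pi\in A$ by Section 2.1.1, so $A$ does not split as described.

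If $h$ is not tight, then no $\pi\in A$ has $\phi(\pi)=p^*$. The closed sets

$$A_-=\{\pi\in A:\phi(\pi)\le p^*\},\qquad A_+=\{\pi\in A:\phi(\pi)\ge p^*\}$$

then partition $A$. Suppose $A_-$ is empty, and let $y=\min_A\phi>p^*$. For each $\pi\in A$, we have $y\in(p^*,\phi(\pi)]$ and $\pi(\phi(\pi))>v(\Omega_h)=\pi(p^*)$. Assumption 1 gives $\pi(y)>v(\Omega_h)$, so $v(A)>v(\Omega_h)$, contrary to Lemma 2. By symmetry, $A_+$ is nonempty too.

Finally, $A$ is the consistent set at the history that extends $h$ by $(p^*,v(\Omega_h))$. If all consistent sets are connected, $A$ cannot split, so every history is tight. $\square$

**Proof of Proposition 2.** Write $v=v(\Omega_h)$ and $m=m(\Omega_h)$, and let $L$ bound the norms of all gradients on $B$. Let $u_1,\dots,u_n$ be the standard basis vectors, and let $u_{n+1}=-(u_1+\dots+u_n)/\sqrt n$. Every nonzero vector has positive inner product with some $u_i$.

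Let $F=\{\pi\in\Omega_h:\pi(p^*)\le(v+m)/2\}$. No member of $F$ is maximized at $p^*$, so none has zero gradient there. By compactness in $C^1(B)$, there is a $\theta>0$ such that $\max_i\nabla\pi(p^*)\cdot u_i\ge2\theta$ for all $\pi\in F$. Choose $\rho>0$, no larger than the radius of $B$, such that $(L+\theta)\rho\le(m-v)/2$ and

$$|\nabla\pi(p)-\nabla\pi(p^*)|\le\theta\qquad\text{whenever }\pi\in\Omega_h\text{ and }|p-p^*|\le\rho.$$

Then each $\pi\in\Omega_h$ has an index $i$ such that $\pi(p^*+su_i)\ge v+\theta s$ for all $s\in(0,\rho]$. For $\pi\in F$, this follows by integrating the gradient. For $\pi\notin F$, it follows from $(v+m)/2-Ls\ge v+\theta s$. Also, $\pi(p^*+su_i)\ge v-Ls$ for all $\pi\in\Omega_h$, all $i$ and all such $s$.

Let $K=1+2L/\theta$ and $s_i=\rho(\delta/K)^{n+1-i}$. Try the prices $p^*+s_iu_i$ for $i=1,\dots,n+1$, with targets $v+\theta s_i$. Some trial succeeds. If the first success is trial $j$, the payoff exceeds $v$ by at least

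$$\theta\delta^{j-1}s_j-L\sum_{i<j}\delta^{i-1}s_i=\rho\Big(\frac\delta K\Big)^n\Big[\theta K^{j-1}-L\,\frac{K^{j-1}-1}{K-1}\Big]\ge\frac{\rho\theta}{2K^n}\,\delta^n.$$

For sharpness, let $P$ be the closed unit ball, and let $\Omega$ consist of the functions

$$\pi_g(p)=5-|p-g|^2=4+2g\cdot p-|p|^2,\qquad|g|=1.$$

Here $p^*=0$, $v=4$ and $m=5$. Setting $\varepsilon u_1,\dots,\varepsilon u_n$ identifies $g$. Letting $\varepsilon\to0$ gives $V_\delta\ge4+\delta^n$.

Conversely, take any strategy. Let $p_1,\dots,p_n$ be its first $n$ prices when each $p_t$ with $t<n$ returns $4-|p_t|^2$. Some unit vector $g$ is orthogonal to $p_1,\dots,p_{n-1}$ and has $g\cdot p_n\le0$. In state $g$, the strategy sets these prices and earns at most $4-|p_t|^2$ in each period $t\le n$. Its guarantee is thus at most $4+\delta^n$, and strictly less unless $p_1=\dots=p_n=0$. In that remaining case the firm learns nothing for $n$ periods, so its guarantee is at most $4+\delta^{2n}$. $\square$

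**Proof of Proposition 3.** Let $\sigma$ be any strategy, and let $h_{t+1}$ follow $h_t$ under $\sigma$ with observed profit $r_{t+1}$. Restricting the infimum in the guarantee to $\Omega_{h_{t+1}}$ gives

$$G_\delta(\sigma,h_t)\le(1-\delta)r_{t+1}+\delta V_\delta(\Omega_{h_{t+1}}).\tag{3}$$

*Existence.* At each history $h_t$, set the first price of some strategy whose guarantee there is within $1/(t+1)$ of $V_\delta(\Omega_{h_t})$. By (3), along every path,

$$V_\delta(\Omega_{h_t})-\tfrac1{t+1}\le(1-\delta)r_{t+1}+\delta V_\delta(\Omega_{h_{t+1}}).$$

Iterating shows that the resulting strategy falls short of $V_\delta(\Omega_{h_t})$ by at most $1/((t+1)(1-\delta))$.

*Convergence.* Fix a path of an asymptotically optimal strategy. The numbers $V_\delta(\Omega_{h_t})$ are nondecreasing and bounded, with a limit $c\ge v(\Omega)>0$. By (3), $\liminf r_t\ge c$. Repeating $p_t$ earns $r_t$ for sure, so $r_t\le V_\delta(\Omega_{h_t})\le c$. Hence $r_t\to c$.

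Let $p^*$ be a limit point of the prices. Every $\pi\in\Omega_\infty$ has $\pi(p^*)=c$, so $m(\Omega_\infty)\ge c$. Suppose the inequality is strict, and apply Lemma 3 with $S=\Omega_\infty$. The sets $\Omega_{h_t}$ are compact and nested, so they eventually lie within $\gamma$ of $\Omega_\infty$. Then $V_\delta(\Omega_{h_t})\ge c+\gamma$, a contradiction. So $c=m(\Omega_\infty)$.

*The differentiable case.* If infinitely many prices are used, choose $p^*$ to be a limit of distinct prices on the path. It is interior because $c>0$. Let $\hat\pi\in\Omega_\infty$ attain $m(\Omega_\infty)$. Then $p^*$ maximizes $\hat\pi$, so $\hat\pi'(p^*)=0$. The true $\pi$ agrees with $\hat\pi$ at $p^*$ and at every price used, so $\pi'(p^*)=0$. Therefore $\max\pi=\pi(p^*)=c$. $\square$

**Proof of Lemma 4.** Let $\bar p=4$. Define $d_0(p)$ to be $2-p$ on $[0,1]$, $1/p$ on $[1,2]$, and $1-p/4$ on $[2,4]$. Its slopes lie in $[-1,-1/4]$. Its profit equals $1$ on $[1,2]$ and is smaller elsewhere.

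Let $K$ bound the scores, and set

$$x_a=1+\frac{2a-1}{2k},\qquad\varphi_a(p)=\max\{0,\,1-2k|p-x_a|\},\qquad\eta=\frac1{8K(2k+1)}.$$

At most one $\varphi_a$ is positive at any price, and all vanish outside $(1,2)$. Let

$$d_r(p)=d_0(p)+\frac\eta p\sum_a r_a\varphi_a(p)$$

on $[1,2]$, and let $d_r=d_0$ elsewhere. The added term has slope at most $\eta K(2k+1)=1/8$ in absolute value. The map $r\mapsto d_r$ is continuous, so the family is compact.

A price with $\varphi_a(p)>0$ earns $1+\eta r_a\varphi_a(p)$ and reveals exactly $r_a$. The price $x_a$ reveals the same thing and earns strictly more, unless $p=x_a$. Any other price reveals nothing and earns at most $1$. So every strategy can be simulated by one that uses only the $x_a$ and earns at least as much in every period and state. The remaining claims follow. $\square$

**Proof of Theorem 2.** Let $\pi$ be the profit function of $d$, and let $M=\max\pi$.

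*An auxiliary curve.* Given $a\in(0,\bar p)$, $r\in(0,M)$ and $\varepsilon>0$, let $q=(r+\eta)/a$ and

$$e(p)=\begin{cases}q+\eta(a-p)&\text{if }p\le a,\\ \max\{0,\,q-(p-a)/\eta\}&\text{if }p\ge a.\end{cases}$$

For small $\eta>0$, this is a demand curve. Its profit rises strictly up to $a$ and then falls strictly until it reaches zero. The peak profit is $r+\eta<M$, and profit is below $r$ whenever $|p-a|\ge\varepsilon$.

Since $\pi$ is not single-peaked, there are a $c\in(0,M)$ and a price $z$ with $\pi(z)\le c$ such that profit is at least $c$ somewhere on each side of $z$. So we can choose $y_1<z$ that maximizes $\pi$ on $[0,z]$, and $y_2>z$ that maximizes $\pi$ on $[z,\bar p]$. Both are local maximizers with positive profit.

*Case 1: one of them, call it $a$, has $r\equiv\pi(a)<M$.* Choose $\varepsilon$ so that $\pi\le r$ within $\varepsilon$ of $a$, and let $\Omega=\{d,e\}$. The lower envelope of profits is at most $r$ everywhere and equals $r$ at $a$.

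*Case 2: $\pi(y_1)=\pi(y_2)=M$.* Fix $r\in(c,M)$, and let $a$ be the largest price in $[y_1,z]$ with $\pi(a)=r$. Then $a<z$ and $\pi<r$ on $(a,z]$. Build $e$ with $\varepsilon=z-a$.

Define a third curve $f$ as follows. On $[a,y_2]$, its profit rises linearly from $r$ to $M$. Demand on this interval is a constant plus

$$\frac{ry_2-Ma}{(y_2-a)\,p},$$

which is strictly decreasing because $r/a=d(a)>d(y_2)=M/y_2$. Extend $f$ to the left with slope $-\eta$, and to the right with slope $-1/\eta$ until it reaches zero. For small $\eta$, this is a demand curve whose profit rises strictly up to $y_2$ and then falls strictly until it reaches zero.

Let $\Omega=\{d,e,f\}$. Profit is below $r$ under $f$ for $p<a$, under $d$ for $a<p\le z$, and under $e$ for $p>z$. Again the lower envelope is at most $r$ and equals $r$ at $a$.

*Both cases.* We have $v(\Omega)=r$, $m(\Omega)=r+\eta$ and $M(\Omega)=M$, so the empty history is not tight. Take a myopic strategy that starts at $a$. If it observes $r+\eta$, it knows the state is $e$. If it observes $r$, some price earns $M$ in every remaining state. Thus every later reachable history is tight. The initial guarantee is $\min\{r+\eta,\ (1-\delta)r+\delta M\}$, which is optimal by (1). $\square$

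**Proof of Proposition 4.** Let $c=v(\Omega_\infty)$. Each price on the path earns the same profit in all states of $\Omega_\infty$, so that profit is at most $c$. Hence $G_\delta(\sigma,h_t)\le c$ for all $t$ and $\delta$.

Fix $b\in(c,m(\Omega_\infty))$. By compactness, there are $y_1,\dots,y_N$ such that the open set $\{\pi:\max_i\pi(y_i)>b\}$ contains $\Omega_\infty$. It therefore contains some $\Omega_{h_t}$. Let $K$ bound the absolute value of profits. At $h_t$, trying the $y_i$ with target $b$ guarantees at least $\delta^Nb-(1-\delta^N)K$. This exceeds $c$ for all $\delta$ near $1$. $\square$

**Proof of Theorem 3.** Profits are uniformly bounded, so payoffs are continuous in $\delta\in(0,1)$, uniformly over strategies and states. Hence $G_\delta(\sigma,h)$ and $V_\delta(\Omega_h)$ are continuous in $\delta$. The set of $\delta$ at which they agree at all reachable histories is therefore relatively closed.

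For the converse, it suffices by Lemma 4 to construct a table.

*Step 1: the table.* There are nine arms: arm $0$ and two *chains*, $\alpha_1,\dots,\alpha_4$ and $\beta_1,\dots,\beta_4$. For $z\in[0,2]$, let

$$\rho(z)=\tfrac12\operatorname{dist}\big(z,\ C\cup\{0,1\}\big).$$

For each $z$ there is a *base state* with the following *losses*.

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $\alpha_j$ | $30$ | $20$ | $10$ | $0$ |
| $\beta_j$ | $30+z^2-\rho(z)^2$ | $20-2z$ | $11$ | $0$ |

For each $z$, each chain $\chi\in\{\alpha,\beta\}$ and each $j\in\{2,3,4\}$, there is also a *trap state* for $\chi_j$. Its losses are those of the base state, except that $\chi_{j-1}$ has loss $0$ and $\chi_j$ has loss $100$.

In all of these states, arm $0$ scores $2+z$, and a chain arm with loss $\ell$ scores $200-\rho(z)\ell$. One further state scores $1$ at arm $0$ and $1/2$ at every other arm. Since $\rho$ is continuous and at most $1/2$, the table is compact and its scores are positive.

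*Step 2: the first period.* Initially $v=m=1$, and arm $0$ is the unique myopic arm. So the empty history is tight. Arm $0$ reveals either the extra state or the value of $z$. If it reveals the extra state, or a $z$ with $\rho(z)=0$, the firm knows all scores and all later histories are tight.

Now fix $z$ with $\rho(z)>0$, and count rounds from the following period. The firm minimizes the worst-case discounted sum of losses. Arm $0$ is now uninformative and amounts to a loss above $100$. Since $0<\rho(z)\le z/2$, the base losses of $\beta_1$ and $\beta_2$ lie in $(30,34]$ and $[16,20)$, respectively.

*Step 3: myopic play.* Call $\chi_j$ *open* if $j=1$ or $\chi_{j-1}$ has been played. Suppose the firm has played only open arms and has seen only base losses. The trap for any chain arm that is not open is then consistent, while the traps for open arms have been ruled out.

A myopic firm therefore plays $\alpha_1,\alpha_2,\alpha_3,\alpha_4$ in order, until it knows an arm with loss zero. From then on it earns the maximal score, and every history is tight. Its worst-case loss is attained in the base state and equals

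$$\ell_\alpha=30+20\delta+10\delta^2.$$

Following the other chain in the same way has worst-case loss

$$\ell_\beta=\ell_\alpha+(\delta-z)^2-\rho(z)^2.$$

*Step 4: optimal play.* Suppose the firm has played an initial segment of chain $\chi$ and has seen base losses. We claim that finishing this chain is optimal.

Take any continuation and follow it in the base state. Let $\chi'$ be the other chain. As long as only open arms are used, the arm in round two lies in $\{\chi_1,\chi_2,\chi'_1\}$, and the arm in round three lies in $\{\chi_1,\chi_2,\chi_3,\chi'_1,\chi'_2\}$. The smallest losses in these sets are those of $\chi_2$ and $\chi_3$.

Suppose instead that, by round three, the firm uses arm $0$ or a chain arm that is not open. At the first such round, some state that has produced the same observations imposes a loss of at least $100$. This exceeds the total loss of either chain, which is at most $65$. All losses are nonnegative, so the claim follows.

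The same bound rules out any first arm other than $\alpha_1$ or $\beta_1$. The optimal worst-case loss is thus $\min\{\ell_\alpha,\ell_\beta\}$. Myopic play is optimal at all reachable histories with this $z$ if and only if $|\delta-z|\ge\rho(z)$.

*Step 5: conclusion.* If $\delta\in C$, this inequality holds for every $z$. If $\delta\notin C$, it fails at $z=\delta$, where $\rho(z)>0$ because $C\cup\{0,1\}$ is closed. Finally, the history at which arm $0$ has just revealed $z=2$ has $v=185$ and $m=200$, so it is not tight. $\square$

**Proof of Proposition 5.** The set cover problem gives a finite set $U$, subsets $B_1,\dots,B_k$ and an integer $K\in\{1,\dots,k\}$. It asks whether at most $K$ of the subsets cover $U$, and it is NP-complete (Karp, 1972). We may assume that no $B_j$ equals $U$.

Create one state for each $u\in U$. Arm $0$ always scores $1+\delta^K$. Arm $j\ge1$ scores $2$ if $u\in B_j$ and $1$ otherwise. This table has polynomial size. A myopic firm plays arm $0$ forever and learns nothing, so it is sequentially optimal exactly when $V_\delta\le1+\delta^K$. From here on, subtract $1$ from all scores.

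If a cover of size at most $K$ exists, trying its sets in turn guarantees $\delta^{K-1}>\delta^K$. Myopic play is then not optimal.

Suppose no such cover exists. Take any strategy, and follow its play when every arm $j\ge1$ scores zero. Choose a state $u$ outside the sets used in the first $K$ plays of such arms, or in all such plays if there are fewer than $K$. If there are fewer than $K$, no score in state $u$ exceeds $\delta^K$.

Otherwise, let $W_i$ be the continuation payoff in state $u$ just after the $i$th such play, and let $W_0$ be the total payoff. Then $W_K\le1$, and $W_{i-1}$ is a weighted average of $\delta^K$ and $\delta W_i$. Backward induction gives $W_i\le\delta^{K-i}$, so $W_0\le\delta^K$.

Hence myopic play is sequentially optimal exactly when no such cover exists. $\square$
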